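# Which Speedup Curves Are Possible in Multiprocessor Red-Blue Pebbling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiprocessor red-blue pebble game, a computational DAG is executed by $k$ processors with private fast memories and a shared slow memory. The optimal cost is known to drop superlinearly with $k$ on some DAGs, and to be non-monotonic on others when a fixed amount of fast memory is divided among the processors. We ask which curves $T(1),\dots,T(K)$ it can follow. We answer this for every $K$, up to a common scale factor and an arbitrarily small relative error, when the DAG, the memory size and the cost $g$ of an I/O step may be chosen freely.

With fixed total memory, the only restriction is arithmetic: a positive curve occurs if and only if $k\,T(k)\le k'\,T(k')$ whenever $k$ divides $k'$. With fixed memory per processor, exactly the non-increasing curves occur. In between, when the memory per processor strictly decreases and the total memory strictly increases, every positive curve occurs. Our DAGs have in-degree 2 and use a large $g$, and our lower bounds allow recomputation. We also show that, with $g$ part of the input, it is NP-hard to tell whether a second identical processor gives almost no speedup or a speedup polynomial in the size of the DAG.

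## 1 Introduction

A common way to assess a parallel computation is to plot its running time against the number of processors, and then to interpolate or extrapolate. This presumes that the values on the curve constrain each other. Without memory limits they do: further processors never hurt, and $k$ processors are at most $k$ times faster than one. With private caches, both statements can fail.

Böhnlein, Papp and Yzelman [1] introduced multiprocessor red-blue pebbling (MPP), in which these failures can be proved for optimal schedules. They consider two ways to add processors. In the *fair* comparison, a fixed fast memory is divided equally among them. In the *practical* comparison, each new processor brings its own memory. They give DAGs with a non-monotonic optimum in the first setting, and with a superlinear speedup in the second. We ask how far such anomalies go: what do the costs on some numbers of processors imply about the costs on the others?

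For an informal example, suppose that a computation keeps cycling through three tables of equal size, which together nearly fill the fast memory. One processor can keep all three. So can three processors in the fair comparison, with one table each. Two processors have the same total memory, but each has room for only one whole table, so they must keep moving data. Thus good performance on three processors need not carry over to two. Good performance on four does carry over to two, since each of the two can act for a pair. We show that this pairing argument is the only law of the fair comparison.

**Our Contribution.** We determine which positive vectors $T(1),\dots,T(K)$ are, up to scaling and an arbitrarily small relative error, the optimal costs of a single DAG on $1,\dots,K$ processors. The DAG, the memory size $r_0$ and the I/O cost $g$ may depend on the vector and on the error.

| Memory per processor | Possible curves |
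|---|---|
| $r_0/k$ (fair) | exactly those with $kT(k)\le k'T(k')$ whenever $k\mid k'$ |
| $r_0$ (practical) | exactly the non-increasing ones |
| $r_0/k^{\alpha}$, for any $0<\alpha<1$ | all |

For instance, in the fair comparison, some DAG has essentially perfect speedup on every prime number of processors up to $K$, and a millionfold slowdown on every composite number up to $K$. In the practical comparison, some DAG runs less than one percent faster on 99 processors than on one, and a million times faster on 100. In-degree 2 suffices for all of this.

Our main tool turns a static packing problem into one DAG whose optimal cost follows the value of that problem for many processor counts and memory sizes at once. The difficulty is the lower bound, since an optimal strategy may recompute, migrate data, and use idle processors to prefetch. The same tool shows that predicting the benefit of a second processor is NP-hard.

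## 2 Related Work

The red-blue pebble game is due to Hong and Kung [2]. For one processor, Papp and Wattenhofer [3] show how steeply the optimum can depend on the memory size.

The closest work to ours is Section 5 of [1]. For the fair comparison, it proves that $k$ processors gain at most a factor $k$ over one, that they can lose a large factor, and that the optimum can be non-monotonic. For the practical comparison, it obtains a speedup of about $(\Delta_{in}-1)/2$ on two processors, where $\Delta_{in}$ is the largest in-degree. These results concern two or three points of a curve, and the superlinear speedup needs a large in-degree. Later work by the same authors treats weighted DAGs and asynchronous costs [4], and replication [5]. We know of no earlier characterization of the possible curves.

Superlinear speedups caused by memory have long been discussed [6, 7], and Bilardi and Preparata [8] prove them for machines with bounded signal speed. Graham's anomalies [9] show that extra processors can hurt list scheduling, whereas we study optimal schedules.

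We use several known ideas. Letting one processor act for several goes back to Brent [10]. Our DAGs have a main chain that reads groups of inputs, like the zipper gadget of [1, 3]. Pyramids and their lower bound are due to Cook [11]. Our basic counting step, which compares the values needed in a time interval with those present at its start, is that of [2].

## 3 Model Definition

We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$.

### 3.1 Multiprocessor Pebbling

We use the game of [1]. It is played on an initially empty DAG with $n$ nodes. Each of $k$ processors has $r$ red pebbles of its own shade, and blue pebbles are unlimited. A node is *red on $p$* if it carries a red pebble of processor $p$. There are four kinds of steps.

- **Load** (cost $g$): each of any set of processors places a red pebble on one node that has a blue pebble. Several may choose the same node.
- **Store** (cost $g$): each of any set of processors places a blue pebble on one node that is red on it.
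- **Compute** (cost 1): each of any set of processors places a red pebble on one node whose in-neighbors are all red on it.
- **Delete** (cost 0): a pebble is removed.

Loads and stores are the *I/O steps*. A node may be computed repeatedly. The game ends when every sink has a pebble, and $\mathrm{OPT}(k,r)$ is the least total cost.

If $\Delta_{in}=2$ and $r\ge3$, one processor can go through the nodes in topological order, loading the in-neighbors of each node and storing the result. This *naive strategy* takes at most $3n$ I/O steps and $n$ compute steps.

### 3.2 Speedup Curves

A *memory rule* is a vector $\theta$ of $K$ positive reals. The fair rule is $\theta_k=1/k$, and the practical rule is $\theta_k=1$.

**Definition 1.** A vector $T$ of $K$ positive reals is *realizable* under $\theta$ if for every $\varepsilon>0$ there are a DAG, an I/O cost $g$ and numbers $r_0,\lambda>0$ such that
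$$(1-\varepsilon)\lambda T(k)\ \le\ \mathrm{OPT}(k,\lfloor\theta_k r_0\rfloor)\ \le\ (1+\varepsilon)\lambda T(k)\qquad\text{for all }k\in[K].$$

### 3.3 Model Discussion

All our realizations have $\Delta_{in}=2$ and work for every $g\ge Kn^2$, with $\lambda$ proportional to $g$. Some growth of $g$ is necessary at this in-degree, since $n/k\le\mathrm{OPT}(k,r)\le(3g+1)n$. For the fair and practical rules, our DAGs have at least $K!$ nodes. We do not classify the curves for a fixed $g$, or the joint dependence of the optimum on $k$ and $r$.

## 4 Fundamental Tools

**Two laws.** The following lemma gives all the necessary conditions that we need. Its second part extends the one-processor simulation of [1].

**Lemma 2.** $\mathrm{OPT}(k,r)$ is non-increasing in $k$ and in $r$. Moreover, $\mathrm{OPT}(k,mr)\le m\cdot\mathrm{OPT}(mk,r)$ for every positive integer $m$.

*Proof.* Extra processors and pebbles can be left unused. For the inequality, divide the $mk$ processors into $k$ groups of $m$. Replace each group by one processor that keeps a red pebble wherever some member has one. Replace each load, store or compute step by $m$ steps, the $i$-th of which performs the action of the $i$-th member of every group. ∎

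**Pyramids.** A *pyramid of height $h$* has nodes $(i,j)$ with $i,j\ge1$ and $i+j\le h+1$. The in-neighbors of $(i+1,j)$ are $(i,j)$ and $(i,j+1)$. Going row by row, one processor can compute the *apex* $(h,1)$ with $h+1$ red pebbles and no I/O. In our DAGs, no edge enters a pyramid from outside.

Processor $p$ *holds* a pyramid if every path from one of its sources to its apex contains a node that is red on $p$. This is the case when the apex is red on $p$, and it is not the case when $p$ has no pebble on the pyramid. The next lemma is Cook's argument [11], repeated in Appendix A.1.

**Lemma 3.** If $p$ starts to hold a pyramid of height $h$ in some step, then either $p$ loads a node of the pyramid in that step, or $p$ has at least $h$ red pebbles on the pyramid after it.

**Layouts.** A *layout* consists of the following.

- There are $B$ *blocks*. Block $b$ has a positive integer size $s_b$, and we write $s(X)=\sum_{b\in X}s_b$.
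- There are $q$ *jobs*. Each is a non-empty set of blocks, and every block lies in some job.
- There are $M\ge1$ *items*. Item $a$ is owned by one block and has a positive integer height $h_a$.

Intuitively, blocks are data that must stay in fast memory. An item is a value that its owner needs in every round. It can be recomputed in scratch space $h_a$, and must be loaded otherwise.

Given an integer capacity $\rho$, the *slack* of a set $X$ of blocks is $\rho-s(X)$. If the slack is negative, let $\mathrm{miss}(X)=\infty$. Otherwise, let $\mathrm{miss}(X)$ be the number of items that are owned by blocks in $X$ and whose height exceeds the slack. For an assignment of the jobs to $k$ processors, let $X_p$ be the union of the jobs of $p$. Define
$$\mathrm{val}(k,\rho)=\min_{\text{assignments}}\ \max_{p\in[k]}\ \mathrm{miss}(X_p).$$
Let $h$ be the largest item height. The layout is *$\delta$-thin* if $h\le\delta s_b$ for every block $b$ that owns an item.

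**Theorem 4.** Consider a $\delta$-thin layout, and positive integers $K$, $\rho_{\max}$ and $R\ge 2M+4$. Let $Q=2q(KB+1)+1$. There are a DAG with $\Delta_{in}=2$ and an integer $N$ such that
$$\frac{\mathrm{val}(k,\rho)}{1+\delta}-1\ \le\ \frac{\mathrm{OPT}(k,r)}{gN}\ \le\ \mathrm{val}(k,\rho)+Q$$
whenever $g\ge Kn^2$, $k\in[K]$, $\rho\in[\rho_{\max}]$, $\mathrm{val}(k,\rho)<\infty$ and
$$\rho R+M+2\ \le\ r\ \le\ \rho R+R/2 .$$
The DAG can be built in time polynomial in $K,q,M,R,\rho_{\max},1/\delta$ and the total block size.

The error term $Q$ does not depend on the items or on the block sizes. We can therefore make it negligible by using many items.

**The construction.** Set
$$H=(\rho_{\max}+1)R,\qquad \Lambda=\lceil(1+1/\delta)hR\rceil,\qquad w=KB+1 .$$
A path *reads* a node $u$ when we extend it by a new node whose in-neighbors are $u$ and the previous end of the path. The DAG has three parts.

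- Each block $b$ has $s_bR$ paths called *lanes*. Each lane starts at the apex of its own pyramid of height $H$, its *anchor*.
- Each item $a$ has $\Lambda$ pyramids of height $h_aR$, numbered modulo $\Lambda$. Let $x_{a,t}$ be the apex of the one numbered $t$.
- The *main chain* is a path that starts at a source $c_0$.

Let $n_0$ count $c_0$ and all pyramid nodes, and let $N=3n_0+H+M\Lambda$. For $t=1,\dots,N$, *round $t$* extends the paths as follows.

1. Every lane of every block $b$ reads $c_{t-1}$, and then reads $x_{a,t}$ for each item $a$ of $b$. Its end is now called its *$t$-th head*.
2. The main chain makes $w$ *sweeps*. A sweep goes through the jobs in order and makes $M$ consecutive *passes* for each. A pass reads the $t$-th heads of all lanes of the blocks in that job. After the last sweep, the end of the main chain is called $c_t$.

The only sink is $c_N$.

*Proof sketch of Theorem 4.* For the upper bound, we fix an optimal assignment. In each round, the processors recompute the items for which they have room and load the others in parallel.

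For the lower bound, the repeated passes force a cheap round to define an assignment, so some processor is short of scratch space. We follow this processor back in time for as long as it has been using all the items that do not fit. If it recomputed one of them, it had to evict lanes and reload them. If it skipped one, it later had to load all the lanes that depend on it. In either case, it has paid on average for nearly all the items in between. The full proof is in Appendix A. ∎

## 5 The Possible Curves

### The fair comparison

**Theorem 5.** A positive vector $T$ is realizable under the fair rule if and only if $kT(k)\le k'T(k')$ for all $k,k'\in[K]$ with $k\mid k'$.

For example, let $T=1$ on an arbitrary non-empty subset of $[K]$ and $T=2$ elsewhere. This satisfies the condition, so any set of processor counts can be the set of nearly optimal ones.

The proof needs blocks that can be divided evenly among any number of processors, but only in prescribed ways. Let $\Omega=[1]\times[2]\times\dots\times[K]$. The *classes* of coordinate $j$ are the sets $\Omega_{j,i}=\{\omega\in\Omega:\omega_j=i\}$ for $i\in[j]$.

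**Lemma 6.** There are positive rational weights $\nu$ on $\Omega$ with the following properties.

1. Every class of coordinate $j$ has weight $1/j$.
2. If $\nu(X)=1/k$ with $k\in[K]$, then $X$ is a union of $j/k$ classes of some coordinate $j$ that is a multiple of $k$.

*Proof sketch of Theorem 5.* Necessity follows from Lemma 2. For sufficiency, take the points of $\Omega$ as blocks, with sizes nearly proportional to $\nu$. By Lemma 6, the only ways to fit them on $k$ processors come from coordinates that are multiples of $k$. We perturb the sizes so that coordinate $k$ is the best choice, and so that its slack decreases in the order in which $kT(k)$ increases. Divisibility is the only obstacle to arranging such an order. The item heights then convert each slack into the desired cost. See Appendix B.1. ∎

### The practical comparison

**Theorem 7.** A positive vector $T$ is realizable under the practical rule if and only if it is non-increasing.

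*Proof.* Necessity follows from Lemma 2. For sufficiency, take a small $\delta$ and a large $\kappa$. Let $m_k=\lceil\kappa T(k)\rceil$ for $k\in[K]$, and let $m_{K+1}=0$.

Let $q=K!$. The layout has one *common* block of size $c=\lceil q/\delta\rceil$ and $q$ blocks of size 1. Each of the $q$ jobs consists of the common block and its own unit block. For each $i\in[K]$, the common block owns $m_i-m_{i+1}$ items of height $q-q/i+1$. All heights are at most $q$, so the layout is $\delta$-thin.

Let $\rho=c+q$. A processor with $y\ge1$ jobs has slack $q-y$, so an even distribution of the jobs is optimal. With $k$ processors it leaves slack $q-q/k$. The items that exceed this slack are those with index $i\ge k$. Hence $\mathrm{val}(k,\rho)=m_k$.

Apply Theorem 4 with $\rho_{\max}=\rho$, $R=2M+4$ and $r=r_0=\rho R+R/2$. Since $Q$ depends only on $K$, small $\delta$ and large $\kappa$ give Definition 1 with $\lambda=gN\kappa$. ∎

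In particular, two processors can have an arbitrarily large speedup already at in-degree 2. Moreover, any number of additional processors can be essentially useless just before such a jump.

### Between the two comparisons

**Theorem 8.** If $\theta_k$ is strictly decreasing and $k\theta_k$ is strictly increasing, then every positive vector is realizable under $\theta$. This includes $\theta_k=k^{-\alpha}$ for all $0<\alpha<1$.

*Proof sketch.* For each $j$, we build a phase that is expensive only on $j$ processors. It repeatedly scans the apexes of many pyramids. With fewer processors, each has enough memory to recompute a pyramid. With more processors, the total memory suffices to keep all the apexes. With exactly $j$, neither is possible. The length of the phase then sets $T(j)$. See Appendix B.2. ∎

## 6 Hardness of Predicting the Speedup

The hardness results of [1] concern the optimal cost on a given machine. We show that even the effect of a second processor is hard to estimate.

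**Theorem 9.** For every $\varepsilon>0$ there is a $\beta>0$ such that the following is NP-hard. Given a DAG with $\Delta_{in}=2$, a memory size $r$ and an I/O cost $g=O(n^2)$, distinguish between
$$\frac{\mathrm{OPT}(1,r)}{\mathrm{OPT}(2,r)}\le1+\varepsilon\qquad\text{and}\qquad\frac{\mathrm{OPT}(1,r)}{\mathrm{OPT}(2,r)}\ge n^{\beta}.$$

*Proof.* We reduce from Balanced Complete Bipartite Subgraph, which is NP-complete [12, problem GT24]. Given a bipartite graph on $u$ vertices and an integer $1\le y\le u/2$, it asks for disjoint $y$-element sets $A_1,A_2$ such that every vertex of $A_1$ is adjacent to every vertex of $A_2$. A related reduction, from balanced separators, is used for partitioning with replication in [5].

Fix a small $\delta\le1/4$. Create a unit block for each vertex, and a common block of size $c=\lceil u/\delta\rceil$. For every pair of non-adjacent vertices $v,v'$, including $v=v'$, create a job consisting of their blocks and the common block. With $K=2$, this determines $Q=u^{O(1)}$. The common block owns $M=\lceil uQ/\delta\rceil$ items of height $y$, so the layout is $\delta$-thin. Let $\rho=c+u$.

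A processor has $\mathrm{miss}=0$ if its jobs avoid at least $y$ vertices, and $\mathrm{miss}=M$ otherwise. Thus $\mathrm{val}(1,\rho)=M$. Two processors can avoid $A_1$ and $A_2$, respectively, exactly when no job meets both sets. This means that the sets are disjoint and completely adjacent. Hence $\mathrm{val}(2,\rho)$ is $0$ for yes-instances and $M$ for no-instances.

Apply Theorem 4 with $\rho_{\max}=\rho$, $R=2M+4$, $r=\rho R+R/2$ and $g=2n^2$. For no-instances, the ratio is at most
$$\frac{M+Q}{M/(1+\delta)-1}\le\frac{1+\delta}{1/(1+\delta)-\delta},$$
which is at most $1+\varepsilon$ for small $\delta$. For yes-instances, it is at least $(M/(1+\delta)-1)/Q\ge M/(4Q)\ge u$. Since $n=u^{O(1)}$, the claim follows. ∎

## A From layouts to DAGs: proofs for Section 4

### A.1 Pyramids: proof of Lemma 3

Let $\Pi$ be a source-to-apex path with no red pebble of $p$ before the step. In the step, $p$ places its one new pebble on a node of $\Pi$. Suppose that this is a compute step. Then the node is the source of $\Pi$, since otherwise its predecessor on $\Pi$ would have been red.

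Each of the other $h-1$ nodes of $\Pi$ has an in-neighbor off $\Pi$. If this in-neighbor lies to the left of $\Pi$, follow the line with constant $j$ from it down to a source. If it lies to the right, follow the line with constant $i+j$.

Each step down $\Pi$ either increases $j$ and creates a left line, or decreases $i+j$ and creates a right line. Hence the lines are disjoint from each other and from $\Pi$. Each line continues along $\Pi$ to the apex, and this continuation has no pebble of $p$. Since $p$ now holds the pyramid, each line contains a pebble of $p$. Together with the source of $\Pi$, this gives $h$ pebbles. ∎

### A.2 Theorem 4: the upper bound

Let $\mu=\mathrm{val}(k,\rho)\le M$, and fix an assignment that attains it.

First use the naive strategy to put blue pebbles on $c_0$ and on all pyramids. Then each processor $p$ loads $c_0$ and the starting nodes of the lanes of $X_p$. This takes at most $3n_0+H$ I/O steps.

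At the start of round $t$, processor $p$ has red pebbles exactly on $c_{t-1}$ and on the current ends of the lanes of $X_p$. The round proceeds as follows.

1. For each item $a$ owned in $X_p$ with $s(X_p)+h_a\le\rho$, processor $p$ recomputes $x_{a,t}$ and keeps only this apex. This needs at most $s(X_p)R+1+(M-1)+(h_aR+1)\le r$ pebbles.
2. Each processor loads the nodes $x_{a,t}$ for the other items owned in $X_p$. In parallel, this takes at most $\mu$ load steps.
3. Each processor advances its lanes one at a time, using at most $\rho R+M+2\le r$ pebbles. It then deletes the item apexes.
4. The main chain is computed, with the passes of each job done by that job's processor. After each group of $M$ passes, one store and one load send the current chain node to all processors. This takes $2qw$ I/O steps.

In each round, each processor computes each node at most once. Including the preparation, there are at most $(N+1)Kn\le Kn^2\le g$ compute steps. The total cost is at most
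$$g(3n_0+H+1)+gN(\mu+2qw)\le gN(\mu+Q).$$

### A.3 Theorem 4: the lower bound

Fix any strategy, and assume $\mu=\mathrm{val}(k,\rho)\ge1$, since otherwise there is nothing to prove. *Time $\sigma$* refers to the configuration after step $\sigma$. Let $\tau_t$ be the step in which $c_t$ is first computed. At time $\tau_t$, no proper descendant of $c_t$ has a pebble.

**Claim.** For every $t$ with $\Lambda\le t\le N$, there is a $d\in[\Lambda]$ such that $(\tau_{t-d},\tau_t]$ contains at least $\mu d/(1+\delta)$ load steps.

Apply the claim at $t=N$, then at $t-d$, and so on until $t<\Lambda$. The intervals are disjoint, so there are at least $\mu(N-\Lambda)/(1+\delta)$ load steps. Since $\mu\Lambda\le N$, this proves the lower bound. We prove the claim in four steps.

**Step 1: extracting an assignment.** Let $y_1,\dots,y_m=c_t$ be the main chain nodes added in round $t$. Going backwards, we choose for each $y_i$ a step $\sigma_i$ and a processor $p_i$ that computes $y_i$ in that step. We start with $\sigma_m=\tau_t$.

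Given $\sigma_{i+1}$ and $p_{i+1}$, consider the last step before $\sigma_{i+1}$ in which $p_{i+1}$ placed a red pebble on $y_i$. If it is a compute step, take it as $\sigma_i$ and set $p_i=p_{i+1}$. If it is a load, we say that there is a *handover* at $y_i$, and we choose any earlier computation of $y_i$.

We have $\tau_{t-1}<\sigma_1<\dots<\sigma_m$. A handover at $y_i$ is a load step between $\sigma_i$ and $\sigma_{i+1}$. If there are at least $M$ handovers, the claim therefore holds with $d=1$.

Otherwise, in every sweep, every job has a pass without a handover. All nodes of such a pass have the same $p_i$. Assign the job to this processor, so that every sweep defines an assignment.

For each processor $p$ and block $b$, mark the last sweep in which $b\in X_p$, if there is one. At most $KB<w$ sweeps are marked. Fix an unmarked sweep, and let $\tau^*$ be the step $\sigma_i$ of its last node. In its assignment, some processor $p$ has $\mathrm{miss}(X_p)\ge\mu$. Write $X=X_p$ and $S=s(X)$. Every block of $X$ is assigned to $p$ both in this sweep and in a later one. Hence:

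> $(*)$ The $t$-th head of every lane of $X$ is red on $p$ at some time in $[\tau_{t-1},\tau^*]$, and also at some time in $[\tau^*,\tau_t]$.

**Step 2: counting lanes.** Given a time $\sigma\le\tau^*$, call a set of nodes *present* if it contains a red pebble of $p$ at time $\sigma$. Call it *fetched* if $p$ loads one of its nodes during $(\sigma,\tau_t]$. Let $L$ be the number of steps in $(\sigma,\tau_t]$ in which $p$ loads a node.

For every lane of $X$, the union of the lane and its anchor is present or fetched. Suppose not. Since $H>r$, Lemma 3 shows that $p$ never holds the anchor during $[\sigma,\tau_t]$. So the first node of the lane is never red on $p$ in this period. By induction along the lane, neither is any later node. This contradicts the second part of $(*)$.

These $SR$ sets are disjoint, and at most $r$ of them are present. If $S>\rho$, take $\sigma=\tau_{t-1}$. Then $L\ge SR-r\ge R/2\ge\mu$, and the claim holds with $d=1$.

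So assume $S\le\rho$. Fix $\mu$ items owned in $X$ with $S+h_a\ge\rho+1$, and call them *critical*. Each of them satisfies
$$r-SR\ \le\ (\rho-S)R+R/2\ \le\ h_aR-R/2. \tag{1}$$

**Step 3: choosing the interval.** We use three notions.

- A time at most $\tau^*$ is *crowded* if $p$ then has at least $h_aR$ red pebbles on a single pyramid of some critical item $a$.
- A round $v\le t$ is *crowded* if $(\tau_{v-1},\tau_v]$ contains a crowded time.
- A round $v\le t$ is *skipped* if, for some critical item $a$, the node $x_{a,v}$ is never red on $p$ during $[\tau_{v-1},\tau^*]$.

Let $v$ be the last round among $t-\Lambda+1,\dots,t$ that is crowded or skipped. If there is none, let $v=t-\Lambda+1$. Set $d=t-v+1$.

If $v$ is crowded, let $\sigma$ be the last crowded time. Otherwise let $\sigma=\tau_{v-1}$. In both cases, $\tau_{v-1}\le\sigma\le\min(\tau_v,\tau^*)$, and no time after $\sigma$ is crowded. It suffices to show $(1+\delta)L\ge\mu d$.

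Consider the pyramids with apexes $x_{a,v'}$, for critical $a$ and $v<v'\le t$. There are $\mu(d-1)$ of them, and they are distinct because $d\le\Lambda$. None of these rounds is skipped, so $p$ holds each pyramid at some time in $[\sigma,\tau^*]$. No time after $\sigma$ is crowded, so by Lemma 3 each pyramid is present or fetched. Together with Step 2, we have
$$SR+\mu(d-1)$$
disjoint sets, each of which is present or fetched.

**Step 4: counting loads.** Suppose first that $v$ is crowded. At time $\sigma$, at least $h_aR$ pebbles of $p$ lie on one pyramid of a critical item $a$. So at most $r-h_aR+1$ of our sets are present. By (1),
$$L\ \ge\ SR+\mu(d-1)-(r-h_aR+1)\ \ge\ \mu(d-1)+R/2-1\ \ge\ \mu d .$$

Now suppose that $v$ is not crowded, so $\sigma=\tau_{v-1}$. At most $r$ sets are present. By (1) and $R/2\ge\mu$,
$$L\ \ge\ SR+\mu(d-1)-r\ \ge\ \mu d-hR. \tag{2}$$
It remains to show $hR\le\delta L$, since (2) then gives $\mu d\le(1+\delta)L$.

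If $v$ is not skipped, then $d=\Lambda$, and (2) gives $L\ge\Lambda-hR\ge hR/\delta$.

If $v$ is skipped because of an item $a$, let $b\in X$ be its owner. In each lane of $b$, consider the suffix that starts with the node reading $x_{a,v}$ in round $v$. It consists of proper descendants of $c_{v-1}$, so it has no pebble at time $\sigma$. By $(*)$, processor $p$ places a pebble on it by time $\tau^*$.

The first such pebble is not placed by a computation. Computing the first node of the suffix would require $x_{a,v}$ to be red on $p$, and computing a later node would require an earlier pebble on the suffix. So $p$ loads a node in every lane of $b$, and thinness gives $L\ge s_bR\ge hR/\delta$.

This proves the claim and Theorem 4. ∎

## B The possible curves: proofs for Section 5

### B.1 The fair comparison

*Proof of Lemma 6.* Let $\mathcal A$ be the affine space of real vectors on $\Omega$ that satisfy property 1. It is defined by rational equations and contains the uniform distribution. So its positive vectors form a non-empty relatively open set, and its rational points are dense in it.

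Fix $X\subseteq\Omega$ and $k\in[K]$, and suppose that $\nu(X)=1/k$ holds on all of $\mathcal A$. Then the indicator of $X$ is a linear combination of class indicators:
$$\mathbf 1_X(\omega)=\sum_j f_j(\omega_j).$$
The coordinates vary independently. If two of the functions $f_j$ were non-constant, the sum would take at least three values. Hence $X$ is a union of classes of a single coordinate $j$. Its weight is $1/k$, so it has $j/k$ classes, and $k\mid j$.

For every other pair $(X,k)$, the equation $\nu(X)=1/k$ defines a proper, possibly empty, affine subspace of $\mathcal A$. Choose a positive rational point of $\mathcal A$ outside these finitely many subspaces. ∎

*Proof of Theorem 5.* If $k'=mk$, then $m\lfloor r_0/k'\rfloor\le\lfloor r_0/k\rfloor$. Lemma 2 gives
$$\mathrm{OPT}(k,\lfloor r_0/k\rfloor)\le m\cdot\mathrm{OPT}(k',\lfloor r_0/k'\rfloor).$$
Letting $\varepsilon\to0$ in Definition 1 proves necessity.

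For sufficiency, take a small $\delta$ and a large $\kappa$, and let $W(k)=\lceil\kappa kT(k)\rceil$. Then $W(k)\le W(k')$ whenever $k\mid k'$.

**Ordering the processor counts.** List $[K]$ as $k_1,\dots,k_K$ in increasing order of $W$, breaking ties in favor of the smaller number. Every number precedes its proper multiples, and in particular $k_1=1$. Put $\varphi(k_i)=K^{K-i}$. Then
$$\varphi(k)\ge K\varphi(j)\qquad\text{whenever $j$ is a proper multiple of $k$.} \tag{3}$$

**Perturbing the sizes.** Let $z=(1,2,\dots,K)\in\Omega$. For $i<j$, let $z^{j,i}$ be $z$ with its $j$-th coordinate changed to $i$. Define an integer vector on $\Omega$ by
$$e=\varphi(1)\,\mathbf 1_z+\sum_{j=2}^K\sum_{i<j}\varphi(j)\,\bigl(\mathbf 1_{z^{j,i}}-\mathbf 1_z\bigr).$$
Its total is $e(\Omega)=\varphi(1)$. For $i<j$, the only one of these points in $\Omega_{j,i}$ is $z^{j,i}$. Hence
$$e(\Omega_{j,i})=\varphi(j)\quad(i<j),\qquad e(\Omega_{j,j})=\varphi(1)-(j-1)\varphi(j)\ge\varphi(j), \tag{4}$$
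where the inequality uses (3) for $j\ge2$ and is trivial for $j=1$.

**The layout.** The blocks are the points of $\Omega$, and each block forms its own job. With $W(k_0)=0$, each block owns $W(k_i)-W(k_{i-1})$ items of height $\varphi(k_i)+1$, for every $i\in[K]$. Thus each block owns exactly $W(k)$ items whose height exceeds $\varphi(k)$.

Take $\nu$ from Lemma 6, and give block $\omega$ the size $\rho_0\nu(\omega)-e(\omega)$. Here $\rho_0$ is a multiple of $K!$ and of all denominators of $\nu$. At capacity $\rho_0/k$, the slack of a set $X$ is
$$\rho_0\bigl(1/k-\nu(X)\bigr)+e(X).$$
Choose $\rho_0$ so large that all sizes are positive, the layout is $\delta$-thin, and this slack is negative whenever $\nu(X)>1/k$. This is possible because there are finitely many pairs $(X,k)$.

**Its value.** We show that
$$\mathrm{val}(k,\rho_0/k)=\frac{K!}{k}\,W(k). \tag{5}$$

For the upper bound, give each processor one class of coordinate $k$. Each class has $K!/k$ blocks, and slack at least $\varphi(k)$ by (4).

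For $k=1$ this is the only assignment, and its slack is exactly $\varphi(1)$. For $k\ge2$, consider any assignment of finite value. Its $k$ parts each have weight at most $1/k$, so each has weight exactly $1/k$. Choose a part $X$ that does not contain $z$. By Lemma 6, it consists of $j/k$ classes of a coordinate $j$ with $k\mid j$, so it has $K!/k$ blocks. None of these classes is $\Omega_{j,j}$, which contains $z$. By (4) and (3), the slack of $X$ is
$$(j/k)\,\varphi(j)\le\varphi(k).$$
Thus $\mathrm{miss}(X)\ge(K!/k)W(k)$, which proves (5).

**Passing to a DAG.** Apply Theorem 4 with $\rho_{\max}=\rho_0$ and $R=2K!\,(M+2)$, and set $r_0=\rho_0R+R/2$. For every $k\in[K]$,
$$r_0/k=(\rho_0/k)R+R/(2k)$$
is an integer in the permitted range for capacity $\rho_0/k$.

By (5), the value lies between $K!\,\kappa T(k)$ and $K!\,\kappa T(k)+K!$. The error term $Q$ depends only on $K$. Hence small $\delta$ and large $\kappa$ give Definition 1 with $\lambda=gNK!\,\kappa$. ∎

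### B.2 Between the two comparisons: proof of Theorem 8

Choose an integer $C\ge2/\varepsilon$ such that $(1+1/C)\,j\theta_j<k\theta_k$ for all $j<k$. Let
$$r_j=\lfloor\theta_jr_0\rfloor,\qquad D_j=\lfloor(r_j-2)/C\rfloor,\qquad n_j=j(C+1)D_j .$$
For all sufficiently large $r_0$, we have $D_j>C+1$ and
$$r_k\ge r_j+3\quad\text{if }k<j,\qquad\qquad n_j\le k(r_k-2)\quad\text{if }k>j. \tag{6}$$

For each $j\in[K]$, create $n_j$ pyramids of height $r_j+1$. A main chain starts at a source and goes through phases $1,\dots,K$. Phase $j$ consists of $N_j=\lceil\kappa T(j)/D_j\rceil$ *scans*, where $\kappa$ is large. Each scan reads the apexes of these $n_j$ pyramids in the same fixed order. Consider $k$ processors with $r_k$ pebbles each.

**Lower bound.** Take a scan of phase $k$. Consider the interval from the first computation of the chain node preceding the scan to the first computation of its last node. During this interval, each of the $n_k$ apexes is red on some processor.

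At the start, at most $kr_k$ of these pyramids carry a red pebble. Their height exceeds $r_k$, so by Lemma 3 a node is loaded in each of the others. A load step loads at most $k$ nodes. The interval therefore contains at least
$$\frac{n_k-kr_k}{k}=(C+1)D_k-r_k\ \ge\ D_k-C-1$$
load steps. The intervals of different scans are disjoint, so
$$\mathrm{OPT}(k,r_k)\ \ge\ g\kappa T(k)\Bigl(1-\frac{C+1}{D_k}\Bigr).$$

**Upper bound.** First store all apexes using the naive strategy. Then handle phase $j$ as follows.

- If $k<j$, one processor recomputes each apex when it is needed. By (6), this requires no I/O.
- If $k>j$, split the scan order into $k$ consecutive groups of at most $r_k-2$ apexes, using (6). Each processor loads one group once. Passing the chain between processors takes at most $2k$ I/O steps per scan.
- If $k=j$, split the scan order into $C+1$ consecutive stages. Split each stage into $k$ consecutive chunks of $D_k$ apexes, one for each processor. All processors keep their chunks for the same $C$ stages, which fits because $CD_k+2\le r_k$. When the missing stage is due, they discard their chunks of the stage just completed and load the missing chunks in $D_k$ parallel steps. This happens once every $C$ stages. Passing the chain takes at most $2k(C+1)$ I/O steps per scan.

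There are at most $n^2\le g$ compute steps. The I/O for the preparation and for the start of each phase does not depend on $\kappa$. Hence
$$\frac{\mathrm{OPT}(k,r_k)}{g}\ \le\ \Bigl(1+\frac1C\Bigr)\kappa T(k)+2K(C+1)\,\kappa\sum_{j}\frac{T(j)}{D_j}+O(1),$$
where the last term is independent of $\kappa$ and $g$.

Every $D_j$ tends to infinity with $r_0$. Choosing first $r_0$ and then $\kappa$ large enough gives Definition 1 with $\lambda=g\kappa$, for every $g\ge Kn^2$. ∎
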